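# List-Decodable Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification theorems in causal representation learning rarely come with an efficient algorithm. They also treat each interventional distribution as known, although interventional samples are often the scarce resource. Can unlabeled data do nearly all of the work, in polynomial time? We show that it can when the latents admit linear read-outs, for any causal graph and an otherwise arbitrary decoder. Our main result holds for *every* distribution on $\mathbb R^n$: its bounded affine functions can be listed in polynomial time, up to a nuisance variable that carries at most $\epsilon n$ nats. The nuisance disappears if each latent can reach both ends of its range whatever its ancestors do, as under perfect and many imperfect interventions. The list then approximates all but $\epsilon n$ of the latents, and $O(\log n)$ samples from one intervention per latent select the right entries. We prove that the list, the exceptional set and the logarithm are all unavoidable.

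## 1. Introduction

Causal representation learning asks for the latent factors $z\in\mathbb R^d$ behind an observation $x\in\mathbb R^n$. Ahuja, Mahajan, Wang and Bengio (2023) showed that the geometry of the support can replace distributional assumptions in this problem. An intervention can free the range of a latent from its ancestors, and with a polynomial decoder this yields identification guarantees for arbitrary causal graphs.

Those guarantees concern exact solutions of nonconvex problems. The results on independent support use all $2^d$ corners of the latent box, and a sample of polynomial size visits almost none of them. The method for $do$ interventions fits a linear regression, so its sample size per intervention grows linearly with the dimension. *How much does the support reveal to a polynomial-time learner, and how many interventional samples are needed after that?*

Our answer rests on a rigidity property of high dimensions. A distribution can have exponentially many bounded linear features, but only polynomially many that differ in more than a small amount of shared information. This requires neither independence nor a model of the decoder.

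**Contributions.**

- **Arbitrary distributions.** In polynomial time we compute a list that contains every bounded affine function of $x$, up to a function of one low-information variable (Theorem 4.1).
- **Perfect and imperfect interventions.** If the latents have linear read-outs and ranges that do not depend on their ancestors, the list approximates all but $\epsilon n$ of them. The input is one unlabeled dataset (Theorem 5.2).
- **Few interventional samples.** One further intervention per latent, with $O(\log n)$ samples each, turns the list into a representation (Theorem 5.4).
- **Optimality.** A lower bound shows that the form of these guarantees cannot be improved, even with unlimited computation (Theorem 6.2).

**Table 1.** Summary of results. The first two rows are earlier work.

| Input data | Assm. on $z$ | Assm. on decoder | Guarantee | Time |
|---|---|---|---|---|
| Exact support | Independent support | Full-rank polynomial | All latents (Ahuja et al., 2023) | No bound |
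| Samples | Independent, non-Gaussian | Linear | All latents (Frieze et al., 1996) | Polynomial |
| Samples | Bounded | Linear read-out | List, up to nuisance (Thm. 4.1) | Polynomial |
| Samples | Assm. 5.1, any graph | Linear read-out | List with all but $\epsilon n$ latents (Thm. 5.2) | Polynomial |
| Samples, plus $O(\log n)$ per intervention | Assms. 5.1 and 5.3 | Linear read-out | All but $\epsilon n$ latents (Thm. 5.4) | Polynomial |

## 2. Related Work

Identification from interventions is known for linear models (Squires et al., 2023), for polynomial decoders (Ahuja et al., 2023; Zhang et al., 2023), and for general decoders (Buchholz et al., 2023; von Kügelgen et al., 2023). These are population results. Finite-sample guarantees are known for linear mixing, either through a score estimator (Acartürk et al., 2024) or for linear latent models (Lee et al., 2026).

Without interventions, polynomial-time unmixing is known for independent sources (Frieze et al., 1996) and for sparse sources (Spielman et al., 2012; Barak et al., 2015; Ma et al., 2016). Bounded component analysis allows dependent sources, but its guarantees concern global optima of nonconvex criteria under vertex or scattering conditions (Erdogan, 2013; Tatli & Erdogan, 2021). To our knowledge, Theorem 5.2 is new even for invertible linear mixing.

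We borrow several ideas.

- List-decodable learning is due to Balcan et al. (2008) and Charikar et al. (2017). Karmalkar et al. (2019) and Raghavendra & Yau (2020) spread out a pseudo-distribution so that it covers every solution.
- Lemma A.1 uses the polynomials with which Kothari & Steinhardt (2017) certify moments of Poincaré distributions. We apply them to an auxiliary measure, since our data satisfy no such inequality.
- Lemma A.4 adapts the random contraction of Ma et al. (2016).
- Low-information Gaussian observations and Gaussian width appear in the measure decompositions of Eldan (2018, 2020) and El Alaoui & Montanari (2022).
- Our final enumeration is an energy-decrement argument in the style of Frieze & Kannan (1999).

The main new ingredients are Lemma A.2 and the game that applies it.

## 3. Setup: Linearly Readable Latents

The base data are i.i.d. copies of $x$, where

$$z\sim\mathbb P_Z,\qquad x\leftarrow g(z,u).$$

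The decoder $g$ is any measurable map. The variable $u$ collects noise, confounders and any latents that we do not try to recover, and it may depend on $z$. We write $\mathbb P$ for the law of $(z,x)$. We assume $2\le d\le n$, and we shift and scale each latent to have range $[-1,1]$.

**Assumption 3.1.** For some $\beta\ge0$ and each $j\in[d]$, there is an affine function $\ell_j$ with $|\ell_j(x)-z_j|\le\beta$ almost surely.

The full-rank polynomial decoders of Ahuja et al. (2023, Assumption 4.2) satisfy this with $\beta=0$, because a left inverse of the coefficient matrix returns $z$. The assumption also covers hidden layers of a network in which the latents are linearly represented. The observation may contain arbitrary nonlinear functions of $z$, and its covariance may be degenerate.

We count real arithmetic operations, and we solve convex programs by the ellipsoid method.

## 4. Stepping Stone: Identification up to a Low-Information Nuisance

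Our first result makes no assumption on the data.

**Theorem 4.1.** *For every $\epsilon\in(0,1/2]$ there are a constant $C=\exp(\epsilon^{-O(1)})$ and an algorithm with the following property. Given samples of any random vector $x\in\mathbb R^n$, it runs in time $n^C$ and outputs a list $\mathcal F$ of affine functions. With probability at least $0.95$, there is a random variable $y$, obtained from $x$ and independent noise, such that:*

1. *$I(x;y)\le\epsilon n$.*
2. *For every affine $\ell$ with $|\ell(x)|\le1$ almost surely, there are $f\in\mathcal F$ and a function $\phi$ with*
$$\mathbb P\big(|f(x)|\le1\ \text{ and }\ |f(x)-\ell(x)-\phi(y)|\le\epsilon\big)\ge1-\epsilon .$$

Two examples show why both $\mathcal F$ and $y$ appear. If $x$ is uniform on a cube, the bounded linear functions form an $\ell_1$ ball. They are approximated by sparse vectors, so a short list suffices. If $x$ is a uniformly random standard basis vector, all $2^n$ sign vectors are bounded functions. No short list approximates them, but $y=x$ carries only $\log n$ nats. Theorem 4.1 says that every distribution combines these two behaviors.

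The proof is in Appendix A.1. The idea is as follows. Suppose that many bounded directions are so spread out that no tensor of small norm detects them. Place a strongly log-concave measure on the convex body that they cut out. Its higher cumulants are tensors of small norm, so it looks Gaussian along those directions. A Gaussian can look bounded only if its variance is small. The same holds for all moderate tilts of the measure, and this forces the body to have small Gaussian width. The data essentially lie in that body, so these directions carry little information. The remaining directions are detected by a tensor, and we can enumerate them.

## 5. Provable List Decoding and Identification with Interventional Data

### 5.1. Support independence removes the nuisance

Theorem 4.1 finds each latent up to an additive term $\phi(y)$. We remove this term using the geometric signature of interventions.

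**Assumption 5.1.** For some $\alpha>0$ and some unknown ordering of the latents, almost surely and for every $j$,
$$\mathbb P(z_j\ge1-\beta\mid z_{<j})\ge\alpha,\qquad \mathbb P(z_j\le-1+\beta\mid z_{<j})\ge\alpha .$$

This is a quantitative form of the support independence used by Ahuja et al. (2023). It conditions only on predecessors, so the descendants of $z_j$ may determine it completely. It holds for every acyclic graph in the following settings.

- **One environment with many unknown targets.** Each target undergoes a perfect or imperfect intervention whose density is at least $c$ on $[-1,1]$, for all parent values. Take $z$ to be the targets, and $\alpha=c\beta$.
- **An unlabeled pool of interventions.** In each sample, each latent is independently reset to a uniform value with probability $c$. Otherwise it follows an arbitrary, possibly deterministic, mechanism with values in $[-1,1]$. Here $\alpha=c\beta/2$.
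- **Observational data with positivity.** For example, $z$ follows any Bayesian network on $\{\pm1\}^d$ with conditional probabilities in $[\alpha,1-\alpha]$.

When the read-outs are exact, $\beta$ can be taken arbitrarily small in all three settings. A *clipped* affine function is an affine function truncated to $[-1,1]$.

**Theorem 5.2.** *Suppose Assumptions 3.1 and 5.1 hold, and let $\epsilon\in(0,1/2]$. From base samples alone, in time $n^{C(\alpha,\epsilon)}$, one can compute a list of clipped affine functions with the following property. With probability at least $0.95$, for all but $\epsilon n$ indices $j$, the list contains an $f$ with*
$$\mathbb E|f(x)-z_j|\le5\beta+\epsilon .$$

If $n=O(d)$, the exceptions are an arbitrarily small fraction of the latents.

The proof is in Appendix A.2. Since $y$ carries little information, most latents still reach both ends of their range once $y$ is known. A nonzero shift $\phi(y)$ would then push $f$ outside $[-1,1]$.

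### 5.2. Selecting from the list

Let $\mathbb P^{(j)}$ be the law of $(z,x)$ under an intervention on $z_j$, with density $\lambda_j=d\mathbb P^{(j)}/d\mathbb P$.

**Assumption 5.3.** For some $\rho\in(0,1]$ and each $j$, one of the following holds, and the learner knows which.

- (a) The latent $z_j$ takes values $\pm1$, and $\rho\le z_j(\lambda_j-1)\le1/\rho$. The learner sees only $x$.
- (b) We have $\rho\le\lambda_j\le1/\rho$. The learner sees $x$ and the value assigned to $z_j$.

Case (a) covers every imperfect intervention that, for each parent value, raises the probability of $z_j=1$ from some $a\ge\rho$ to at least $a+\rho$. This includes $do(z_j=1)$ when $\rho\le a\le1-\rho$. Case (b) covers $do(z_j=t)$ with a recorded uniform value $t$, when the base mechanism has density in $[\rho/2,1/(2\rho)]$.

**Theorem 5.4.** *Suppose Assumptions 3.1, 5.1 and 5.3 hold, and let $\epsilon\in(0,1/2]$. There are a constant $C=C(\alpha,\rho,\epsilon)$ and an algorithm that uses $n^C$ time, $n^C$ base samples, and $C\log n$ samples from each $\mathbb P^{(j)}$. It outputs clipped affine functions $\hat z_1,\dots,\hat z_d$. With probability at least $0.9$, for all but $\epsilon n$ indices $j$,*
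$$\mathbb E|\hat z_j(x)-z_j|\le5\beta/\rho^2+\epsilon .$$

The proof is in Appendix A.2. Each interventional dataset is exponentially smaller than the number of coefficients it is used to determine.

## 6. Extensions and Limits

**Polynomial decoders.** For these decoders $n$ is much larger than $d$. We first reduce the dimension, by making the affine identification theorem of Ahuja et al. (2023) algorithmic.

**Proposition 6.1.** *Let $z\in\mathbb R^d$ have a density. Let $x=G\,m_p(z)$, where $m_p(z)$ lists the monomials of degree at most $p$, with $p\ge1$, and $G$ has full column rank. From $\binom{d+2p}{2p}$ samples, in time $\mathrm{poly}(n,d^p)$, one can almost surely compute a linear map that sends $x$ to an invertible affine transform of $z$.*

Theorems 5.2 and 5.4 therefore hold for polynomial decoders of fixed degree with only $\epsilon d$ exceptions.

**A lower bound.** For general decoders, the list size and the number of interventional samples obey a trade-off.

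**Theorem 6.2.** *Let $d\ge3$ and $n=qd$ for an integer $q\ge1$. There is a family of models with a common law of $x$ that satisfy Assumptions 3.1 and 5.1 with $\beta=0$ and $\alpha=1/2$, and for which the following holds.*

*Suppose a learner knows the law of $x$, draws $m$ samples in total from adaptively chosen single-latent $do$ interventions, and outputs at most $s$ functions. Suppose that in every model, with probability at least $1/2$, at least half of the latents are within $L^1$ distance $1/4$ of an output. Then*
$$m+d\log_2s\ \ge\ \frac n4\log_2\frac d{16e}-1 .$$

With $m=0$, the list must have size $d^{\Omega(n/d)}$. Hence no polynomial list can always miss only $o(n)$ latents, and the exponent in Theorem 5.2 is $\Omega(1/\epsilon)$. With $s=d$ and $q\ge5$, the learner needs $\Omega(\log d)$ samples per latent, which matches Theorem 5.4 for fixed $q$. Both proofs are in Appendix A.3.

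## 7. Computing the List: Practical Considerations

The algorithm of Theorem 4.1 has four steps.

1. Truncate and rescale the data.
2. Solve one convex–concave game. One player spreads a pseudo-distribution over bounded directions, and the other tries to detect it with tensors of small norm.
3. Form a dictionary from the eigenvectors of random contractions of the second player's tensors.
4. For each short combination of dictionary vectors, find a bounded function with nearly the same correlations with the dictionary.

The exponent that we prove is far too large for direct use, and we report no experiments.

## 8. Conclusions

Boundedness and support independence reduce the search for linearly readable latents to a polynomial list, for any graph and any decoder. A logarithmic number of samples per intervention completes the task, up to an unavoidable exceptional set. The best exponent in Theorem 5.2, for fixed $\alpha$, lies between $\Omega(1/\epsilon)$ and $\exp(\epsilon^{-O(1)})$. We leave this gap open.

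---

# Appendix

**Contents.** Appendix A.1 proves Theorem 4.1. Appendix A.2 proves Theorems 5.2 and 5.4. Appendix A.3 proves the results of Section 6.

## A. Proofs and Technical Details

**Preliminaries and notation.** For a symmetric tensor $T$ of order $r$, write $T(w)=\langle T,w^{\otimes r}\rangle$. Let $T(a,\cdot)$ be its contraction with $a$ in one mode. Besides textbook inequalities, we use three published results.

- **(F1)** (Brascamp & Lieb, 1976.) If $X$ has density proportional to $e^{-V}$ with $\nabla^2V\succeq I$, then it satisfies the Poincaré inequality $\operatorname{Var}f(X)\le\mathbb E\|\nabla f(X)\|^2$.
- **(F2)** (Talagrand, 1996.) Any random vector $Y$ can be coupled with a standard Gaussian $\gamma$ so that $\mathbb E\|Y-\gamma\|^2\le2\,\mathrm{KL}(Y\|\gamma)$.
- **(F3)** (Tropp, 2012.) Let $B_i$ be symmetric $n\times n$ matrices with $\sum_iB_i^2\preceq I$, and let $\gamma_i$ be independent standard Gaussians. Then $\mathbb P(\|\sum_i\gamma_iB_i\|\ge s)\le2ne^{-s^2/2}$.

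Let $k\ge2$ be a power of two. A *pseudo-expectation* is a linear functional $L$ on polynomials in $w\in\mathbb R^n$ of degree at most $4k$ such that
$$L(1)=1,\qquad L(h^2)\ge0\quad(\deg h\le2k),\qquad L(\|w\|^{2i})\le1\quad(i\le2k).$$
It satisfies $L(hh')^2\le L(h^2)L(h'^2)$ for $h,h'$ of degree at most $2k$. Define
$$M_L=n\,L(ww^\top),\qquad \Phi_L(v)=L(\langle w,v\rangle^{2k}).$$
Then $M_L\succeq0$ and $\operatorname{tr}M_L\le n$. The function $\Phi_L$ is even and nonnegative. It is convex, since its second derivative in direction $a$ is $2k(2k-1)L(\langle w,v\rangle^{2k-2}\langle w,a\rangle^2)\ge0$.

Let $\mathcal R$ be the set of polynomials $R(w)=\sum_{r=3}^{2k}\sum_iT_{r,i}(w)^2$, where the $T_{r,i}$ are symmetric tensors of order $r$ and
$$\sum_i\|T_{r,i}(a,\cdot)\|_F^2\le\|a\|^2\qquad\text{for every $r$ and every }a\in\mathbb R^n.\tag{1}$$
Condition (1) says that a partial trace of the positive semidefinite matrix $\sum_iT_{r,i}\otimes T_{r,i}$ is at most $I$. So $\mathcal R$ is compact and convex, with a semidefinite description of size $n^{O(k)}$. Put
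$$\chi(L)=\max_{R\in\mathcal R}L(R).$$

### A.1. Identification up to a low-information nuisance

**Lemma A.1.** *Let $X$ be centered, have a finite moment generating function, and satisfy the Poincaré inequality in (F1). Its cumulant tensors satisfy $\|\kappa_r(a,\cdot)\|_F\le(r-1)!\,\|a\|$ for all $r\ge2$.*

*Proof.* Let $\psi(w)=\log\mathbb Ee^{\langle w,X\rangle}$. Define symmetric tensors $A_r(v)$, polynomial in $v$, by
$$e^{\langle w,v\rangle-\psi(w)}=\sum_{r\ge0}\frac1{r!}\langle A_r(v),w^{\otimes r}\rangle .$$
Taking expectations gives $\mathbb EA_r(X)=0$ for $r\ge1$. Differentiating in $v_i$ gives $\partial_i\langle A_r,S\rangle=r\langle A_{r-1},S(e_i,\cdot)\rangle$ for symmetric $S$. The Poincaré inequality and induction from $A_0=1$ give
$$\mathbb E\langle A_r(X),S\rangle^2\le(r!)^2\|S\|_F^2 .$$
Since $\nabla\psi(w)=\mathbb E[Xe^{\langle w,X\rangle-\psi(w)}]$, we have $\kappa_{r+1}=\mathbb E[X\otimes A_r(X)]$. Also $\mathbb E\langle a,X\rangle^2\le\|a\|^2$. By Cauchy–Schwarz, $|\langle\kappa_{r+1}(a,\cdot),S\rangle|\le r!\,\|a\|\|S\|_F$. ∎

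The next lemma is the core of the argument. It says that bounded directions that no tensor detects carry little information.

**Lemma A.2.** *Let $L$ be a pseudo-expectation with $\chi(L)\le(2k)^{-8k}$. Let $x$ be any random vector with $\mathbb E\|x\|^2\le2n$ and $\mathbb E\Phi_L(x)\le2$. For $\delta>0$ put $y=\delta^{-1/2}M_L^{1/2}x+\xi$, where $\xi$ is an independent standard Gaussian. Then*
$$I(x;y)\le\frac{17n}{\sqrt{k\delta}} .$$

*Proof.* Write $M=M_L$, $\Phi=\Phi_L$ and $U(v)=\frac12\|v\|^2+n\Phi(v)$. For $\theta\in\mathbb R^n$ let
$$\Lambda(\theta)=\log\int e^{\langle\theta,v\rangle-U(v)}\,dv,\qquad Q_\theta(dv)=e^{\langle\theta,v\rangle-U(v)-\Lambda(\theta)}\,dv .$$
By (F1), the covariance $\nabla^2\Lambda(\theta)$ of $Q_\theta$ is at most $I$.

*Step 1: $\Phi$ is small under $Q_\theta$.* Integration by parts and the homogeneity of $\Phi$ give
$$n=\mathbb E_{Q_\theta}\langle v,\nabla U(v)-\theta\rangle=\mathbb E_{Q_\theta}\big[\|v\|^2-\langle\theta,v\rangle+2kn\,\Phi(v)\big].$$
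Since $\|v\|^2-\langle\theta,v\rangle\ge-\|\theta\|^2/4$, we get $\mathbb E_{Q_\theta}\Phi\le1+\|\theta\|^2/n$.

*Step 2: the covariance is small.* Let $X=(v-v')/2$, with $v,v'$ independent draws from $Q_\theta$. By convexity and evenness, $\mathbb E\Phi(X)\le\mathbb E_{Q_\theta}\Phi$. The vector $X$ is centered and is a 1-Lipschitz image of $(v,v')$, so Lemma A.1 applies to its cumulants $\kappa_r$. The moment–cumulant formula gives
$$\mathbb E\Phi(X)=(2k-1)!!\;L\big(\kappa_2(w)^k\big)+\sum_\pi L\Big(\prod_{B\in\pi}\kappa_{|B|}(w)\Big).\tag{2}$$
Here $\pi$ runs over the partitions of $[2k]$ with no singleton and some block of size at least three. There are at most $(2k)^{2k}$ of them.

Put $T_r=\kappa_r/(r-1)!$. For $r\ge3$, Lemma A.1 shows that $T_r(w)^2\in\mathcal R$, so $L(T_r(w)^2)\le\chi(L)$.

For every $r\ge2$, the polynomial $\|w\|^{2r}-T_r(w)^2$ is a sum of squares. To see this, write $T_r(w)=\langle w,b\rangle$, where $b$ is the image of $w^{\otimes(r-1)}$ under a matrix of norm at most one. Then $\|w\|^2\|b\|^2-\langle w,b\rangle^2$ is a sum of squares by Lagrange's identity, and so is $\|w\|^{2r-2}-\|b\|^2$. Such inequalities between sums of squares can be multiplied. Hence $L(\prod_iT_{r_i}(w)^2)\le1$ whenever $\sum_ir_i\le2k$.

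In each term of the sum in (2), apply Cauchy–Schwarz to one block of size at least three and the product of the others. The term has absolute value at most $(2k)!\sqrt{\chi(L)}$. So the sum has absolute value at most $(2k)^{4k}\sqrt{\chi(L)}\le1$.

Since $k$ is a power of two, repeated Cauchy–Schwarz gives $L(\kappa_2(w)^k)\ge L(\kappa_2(w))^k$. Also $(2k-1)!!\ge(k/e)^k$ and $\kappa_2=\frac12\nabla^2\Lambda(\theta)$. Combining these facts with Step 1,
$$\tfrac12\operatorname{tr}\big(M\nabla^2\Lambda(\theta)\big)=n\,L(\kappa_2(w))\le\frac{en}k\Big(2+\frac{\|\theta\|^2}n\Big)^{1/k}.\tag{3}$$

*Step 3: the Gaussian width is small.* Let $\gamma$ be a standard Gaussian and $\theta_t=\sqrt t\,M^{1/2}\gamma$, so that $\mathbb E\|\theta_t\|^2\le tn$. The heat equation, (3) and Jensen's inequality give
$$\mathbb E\Lambda(\theta_k)-\Lambda(0)=\int_0^k\tfrac12\,\mathbb E\operatorname{tr}\big(M\nabla^2\Lambda(\theta_t)\big)\,dt\le en(2+k)^{1/k}\le6n.\tag{4}$$

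For any point $x$, substitute $v=(x+v')/2$ in the definition of $\Lambda$. Convexity of $U$ gives
$$e^{\Lambda(\theta)}\ge2^{-n}e^{(\langle\theta,x\rangle-U(x))/2}\int e^{(\langle\theta,v'\rangle-U(v'))/2}\,dv'.$$
The last integral is at least $e^{\Lambda(0)}$, because $U$ is even and nonnegative. Therefore
$$\langle\theta,x\rangle\le U(x)+2n\log2+2\big(\Lambda(\theta)-\Lambda(0)\big).$$
Our hypotheses give $\mathbb EU(x)\le3n$. Taking $\theta=\theta_k$ and using (4), we obtain, for *every* coupling of $x$ and $\gamma$,
$$\mathbb E\langle M^{1/2}x,\gamma\rangle\le17n/\sqrt k.\tag{5}$$

*Step 4: the information is small.* We have $I(x;y)=h(y)-h(\xi)$, where $h$ is differential entropy. Hence
$$\mathrm{KL}(y\|\gamma)=\tfrac12\mathbb E\|y\|^2-\tfrac n2-I(x;y).$$
Expanding the square in (F2) gives a coupling with $I(x;y)\le\mathbb E\langle y,\gamma\rangle-n$. Extend it to $(x,\xi)$ using their conditional law given $y$. Then $\mathbb E\langle\xi,\gamma\rangle\le n$, so
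$$I(x;y)\le\delta^{-1/2}\,\mathbb E\langle M^{1/2}x,\gamma\rangle .$$
Now apply (5). ∎

Next we define the game. Fix points $x_1,\dots,x_N\in\mathbb R^n$. Call $w$ *admissible* if $\|w\|\le1$ and $|\langle w,x_i\rangle|\le1$ for all $i$. Let $\mathcal L$ be the set of pseudo-expectations with $\frac1N\sum_i\Phi_L(x_i)\le1$. It contains the evaluation functional $\mathrm{ev}_w$ of every admissible $w$. For $\delta,K>0$ let
$$\Psi(L,R)=\frac1n\log\det(I+M_L/\delta)-K\,L(R).$$
This is concave in $L\in\mathcal L$ and affine in $R\in\mathcal R$. Both sets are compact and convex, with strictly feasible semidefinite descriptions of size $n^{O(k)}$. For strict feasibility, take the moments of a Gaussian of small variance and small multiples of the identity, respectively. The ellipsoid method therefore finds $(\bar L,\bar R)$ with
$$\max_{L\in\mathcal L}\Psi(L,\bar R)\le\min_{R\in\mathcal R}\Psi(\bar L,R)+1/n.\tag{6}$$

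**Lemma A.3.** *Let $M=M_{\bar L}$. Then $K\chi(\bar L)\le1+\log(1+1/\delta)$. Moreover, every admissible $w$ with $\bar R(w)\le1/K$ satisfies $w^\top(M+\delta I)^{-1}w\le20$.*

*Proof.* Since $\Psi(\mathrm{ev}_0,\bar R)=0$, (6) gives $K\chi(\bar L)\le\frac1n\log\det(I+M/\delta)+\frac1n$. The first claim follows from $\operatorname{tr}M\le n$.

Put $a=w^\top(M+\delta I)^{-1}w$, $t=1/(n+1)$ and $L'=(1-t)\bar L+t\,\mathrm{ev}_w$. Since $tn=1-t$,
$$\delta I+M_{L'}\succeq(1-t)(\delta I+M+ww^\top).$$
Using $n\log(1-t)\ge-1$ and $\bar L(\bar R)\ge0$, we get
$$\frac1n\ge\Psi(L',\bar R)-\Psi(\bar L,\bar R)\ge\frac{\log(1+a)-1}n-Kt\,\bar R(w).$$
Thus $\log(1+a)\le3$, and $a\le20$. ∎

**Lemma A.4.** *Let $T_i$ be symmetric tensors of order $r\ge3$ that satisfy (1), and let $\zeta\in(0,1)$. In time $n^{O(r+\zeta^{-2})}$ one can compute a set $\mathcal D$ of unit vectors with the following property, with probability at least $1-\zeta^2/100$. Every $w$ with $\|w\|\le1$ and $\sum_iT_i(w)^2\ge\zeta^2$ has $|\langle w,v\rangle|\ge\zeta^3/10$ for some $v\in\mathcal D$.*

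*Proof.* For a tuple $\gamma=(\gamma_i)$ of tensors of order $r-2$, let $H(\gamma)=\sum_iT_i(\cdot,\cdot,\gamma_i)$. This is a symmetric matrix. If $\gamma$ is standard Gaussian, (1) gives $\mathbb EH(\gamma)^2\preceq I$.

First fix a unit vector $w$ with $\sum_iT_i(w)^2\ge\zeta^2$. Let $c$ be the unit vector proportional to $(T_i(w))_i$. Put $\tau=(c_iw^{\otimes(r-2)})_i$ and $B=H(\tau)$. Then $\|\tau\|=1$ and $w^\top Bw\ge\zeta$. Since $r\ge3$, (1) also gives $\|B\|_F\le1$.

Write $\gamma=t\tau+\gamma'$ with $\gamma'\perp\tau$, so that $t$ and $\gamma'$ are independent. Then $H(\gamma)=tB+H(\gamma')$ and $\mathbb EH(\gamma')^2\preceq I$. Let $s=\sqrt{2\log4n}$. By (F3), $\|H(\gamma')\|\le s$ with probability at least $1/2$. Independently, $t\ge8s/\zeta$ with probability at least $n^{-O(\zeta^{-2})}$.

When both events occur, $H'=H(\gamma)/t$ satisfies $\|H'-B\|\le\zeta/8$. So $w^\top H'w\ge7\zeta/8$ and $\|H'\|\le9/8$. By Weyl's inequality, at most $8/\zeta^2$ eigenvalues of $H'$ exceed $\zeta/2$. The projection of $w$ on their eigenvectors has squared norm at least $\zeta/3$. Hence any orthonormal eigenbasis of $H(\gamma)$ contains a vector $v$ with
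$$|\langle w,v\rangle|\ge\sqrt{\zeta^3/24}>\zeta^2/5 .$$
The strict inequality leaves room for numerical error in the eigenbasis.

The set of such unit vectors $w$ has a $\zeta^2/10$-net, contained in the set, of size at most $(30/\zeta^2)^n$. Let $\mathcal D$ collect the eigenbases of $n^{O(\zeta^{-2})}$ independent copies of $H(\gamma)$. By a union bound over the net, with the stated probability every such unit vector has correlation at least $\zeta^2/10$ with a member of $\mathcal D$.

Finally let $\|w\|\le1$. By (1), $\zeta^2\le\sum_iT_i(w)^2\le\|w\|^{2r}$, so $\|w\|\ge\zeta$. Apply the previous paragraph to $w/\|w\|$. ∎

**Proof of Theorem 4.1.** By appending a constant coordinate and halving $\epsilon$, it suffices to treat linear functions $\ell$. Set $\delta=\epsilon^3/480$, and let $k$ be the least power of two with $k\ge17^2/(\epsilon^2\delta)$. Set
$$K=(2k)^{8k}\big(1+\log(1+1/\delta)\big),\qquad\zeta=(2kK)^{-1/2},\qquad\eta=\zeta^3/10 .$$
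Each of the five random events below fails with probability at most $0.01$.

*Step 1: normalization.* Draw $N_0=\lceil600n/\epsilon\rceil$ samples, and let $\Sigma_1$ be their empirical second moment. Define
$$\mathcal G=\{x:xx^\top\preceq N_0\Sigma_1\}.$$
Add one fresh point to the sample. The $N_0+1$ leverage scores are exchangeable and sum to at most $n$. The fresh point lies in $\mathcal G$ if its score is at most $1/2$. So the expected value of $\mathbb P(x\notin\mathcal G)$ is at most $2n/N_0$. By Markov's inequality we may assume $\mathbb P(x\notin\mathcal G)\le\epsilon/3$.

Let $\Sigma_2$ be the empirical second moment of $x1_{\mathcal G}$ on a second sample of size $\mathrm{poly}(N_0)$. The vector $x1_{\mathcal G}$ lies in the range of $\Sigma_1$, and has squared norm at most $N_0$ after whitening by $\Sigma_1$. By Hoeffding's inequality we may assume $\mathbb E[xx^\top1_{\mathcal G}]\preceq\Sigma_1+\Sigma_2$.

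Put $\Sigma=(\Sigma_1+\Sigma_2)/2$ and $\tilde x=(\Sigma^+)^{1/2}x\,1_{\mathcal G}$, where $\Sigma^+$ is the pseudoinverse. Then
$$\|\tilde x\|^2\le2N_0,\qquad\mathbb E\tilde x\tilde x^\top\preceq2I .$$

Draw a third sample $\tilde x_1,\dots,\tilde x_N$ with $N=O((2N_0)^{2k})$. By Chebyshev's inequality we may assume that its $2k$-th moment tensor is within Frobenius distance one of the true tensor. Every pseudo-expectation has $\|L(w^{\otimes2k})\|_F^2\le L(\|w\|^{4k})\le1$. Defining $\mathcal L$ and admissibility with this third sample, we get
$$\mathbb E\Phi_L(\tilde x)\le2\qquad\text{for all }L\in\mathcal L .$$
By the VC bound for slabs, we may also assume that every admissible $w$ has $\mathbb P(|\langle w,\tilde x\rangle|>1)\le\epsilon/3$.

Almost surely, all samples lie in the support of $x$. Therefore, whenever $\ell(x)=\langle a,x\rangle$ is almost surely bounded by one, the vector $w_\ell=\Sigma^{1/2}a$ is admissible and $\langle w_\ell,\tilde x\rangle=\ell(x)1_{\mathcal G}$.

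*Step 2: the nuisance.* Solve (6), and put
$$M=M_{\bar L},\qquad y=\delta^{-1/2}M^{1/2}\tilde x+\xi .$$
Lemma A.3 gives $\chi(\bar L)\le(2k)^{-8k}$. Lemma A.2 then gives $I(x;y)=I(\tilde x;y)\le17n/\sqrt{k\delta}\le\epsilon n$. This is claim 1.

*Step 3: the dictionary.* Apply Lemma A.4 to each order $r$ in $\bar R$, and let $\mathcal D$ be the union of the outputs. We may assume that all of these applications succeed. Write $\|w\|_{\mathcal D}=\max_{v\in\mathcal D}|\langle w,v\rangle|$.

Let $\Delta$ be admissible with $\|\Delta\|_{\mathcal D}<\eta$. Then $\bar R(\Delta)\le2k\zeta^2=1/K$. By Lemma A.3, the vector $b=(M+\delta I)^{-1}\Delta$ satisfies $b^\top Mb+\delta\|b\|^2\le20$. Moreover,
$$\langle\Delta,\tilde x\rangle-\sqrt\delta\,\langle M^{1/2}b,y\rangle=\delta\langle b,\tilde x\rangle-\sqrt\delta\,\langle M^{1/2}b,\xi\rangle .\tag{7}$$
The right side has second moment at most $2\delta^2\|b\|^2+\delta\,b^\top Mb\le40\delta$.

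*Step 4: the list.* A *profile* is a sum of at most $4/\eta^2$ vectors of the form $\pm\eta v/2$ with $v\in\mathcal D$. For every $w$ with $\|w\|\le1$, some profile $c$ has $\|w-c\|_{\mathcal D}\le\eta/2$. Indeed, start from $c=0$. While some $v\in\pm\mathcal D$ has $\langle w-c,v\rangle>\eta/2$, add $\eta v/2$ to $c$. Each step lowers $\|w-c\|^2$ by more than $\eta^2/4$.

For each profile $c$, search for an admissible $\hat w$ with $\|\hat w-c\|_{\mathcal D}\le\eta$. This is a convex feasibility problem. If the search succeeds, add $f(x)=\langle\hat w,(\Sigma^+)^{1/2}x\rangle$ to $\mathcal F$.

Now fix a bounded $\ell$, and let $c$ be a profile of $w_\ell$. The feasible set contains the ball of radius $\eta/(4\sqrt{2N_0})$ around $(1-\eta/4)w_\ell$, so the ellipsoid method finds some $\hat w$. The vector $\Delta=(\hat w-w_\ell)/2$ is admissible, and $\|\Delta\|_{\mathcal D}\le3\eta/4$. By (7), some linear function $\phi$ satisfies
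$$\mathbb E\big(\langle\hat w-w_\ell,\tilde x\rangle-\phi(y)\big)^2\le160\delta=\epsilon^3/3 .$$
This error exceeds $\epsilon$ in absolute value with probability at most $\epsilon/3$. The events $x\notin\mathcal G$ and $|\langle\hat w,\tilde x\rangle|>1$ each have probability at most $\epsilon/3$. This proves claim 2.

There are at most $(2|\mathcal D|+1)^{4/\eta^2}$ profiles. The total time is $n^{O(\zeta^{-8})}$, and $\zeta^{-1}=\exp(O(k\log k))$ with $k=O(\epsilon^{-5})$. ∎

### A.2. List decoding and selection

**Proof of Theorem 5.2.** Apply Theorem 4.1 with $\epsilon'=\alpha^2\epsilon^3/16$, and clip the members of $\mathcal F$. By the chain rule and data processing,
$$\sum_jI(z_j;y\mid z_{<j})=I(z;y)\le\epsilon'n .$$
So all but $\epsilon n$ indices have $I(z_j;y\mid z_{<j})\le\epsilon'/\epsilon$. Fix such a $j$.

Let $\mathbb Q$ be the law under which $(z_{<j},y)$ keeps its distribution, while $z_j$ is drawn from $\mathbb P(\cdot\mid z_{<j})$, conditionally independently of $y$. By Pinsker's inequality, the two laws of $(z_{\le j},y)$ are within total variation $\sqrt{\epsilon'/\epsilon}=\alpha\epsilon/4$.

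The function $\ell=\ell_j/(1+\beta)$ satisfies $|\ell|\le1$ and $|\ell-z_j|\le2\beta$. Let $f$ and $\phi$ be given by Theorem 4.1 for $\ell$, and let $\mathcal A$ be the event in its second claim. Define
$$\mathcal B=\{|\phi(y)|>3\beta+\epsilon'\},\qquad\mathcal E=\mathcal B\cap\{\operatorname{sign}(\phi(y))\,z_j\ge1-\beta\}.$$
On $\mathcal E$ we have $|\ell+\phi(y)|>1+\epsilon'$, which is impossible on $\mathcal A$. Hence $\mathbb P(\mathcal E)\le\epsilon'$. Assumption 5.1 gives $\mathbb Q(\mathcal E)\ge\alpha\,\mathbb P(\mathcal B)$. Therefore
$$\mathbb P(\mathcal B)\le\epsilon'/\alpha+\epsilon/4 .$$

On $\mathcal A\setminus\mathcal B$ we have $|f-z_j|\le5\beta+2\epsilon'$. Elsewhere, the clipped function $\bar f$ has error at most two. Thus
$$\mathbb E|\bar f-z_j|\le5\beta+2\epsilon'+2\big(\epsilon'+\epsilon'/\alpha+\epsilon/4\big)\le5\beta+\epsilon .\qquad∎$$

**Proof of Theorem 5.4.** Compute the list $\mathcal F$ of Theorem 5.2 with accuracy $\rho^2\epsilon/2$. For $f$ with values in $[-1,1]$, define
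$$J_j(f)=\begin{cases}\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P^{(j)}}f&\text{in case (a),}\\ \mathbb E_{\mathbb P^{(j)}}|f-z_j|&\text{in case (b).}\end{cases}$$
In case (a), $z_j-f=z_j|z_j-f|$. So in both cases
$$J_j(f)-J_j(z_j)=\mathbb E_{\mathbb P}\big[\omega_j\,|f-z_j|\big],$$
where $\omega_j=z_j(\lambda_j-1)$ in case (a) and $\omega_j=\lambda_j$ in case (b). By Assumption 5.3, $\rho\le\omega_j\le1/\rho$.

Draw $O\big(\log(d|\mathcal F|)/(\rho\epsilon)^2\big)=O(\log n)$ fresh samples from each distribution. By Hoeffding's inequality, with probability at least $0.95$ they estimate every $J_j(f)$, for $j\in[d]$ and $f\in\mathcal F$, to within $\rho\epsilon/4$. Let $\hat z_j$ minimize the estimate over $\mathcal F$. For every index $j$ covered by Theorem 5.2,
$$\rho\,\mathbb E|\hat z_j-z_j|\le\frac{5\beta+\rho^2\epsilon/2}\rho+\frac{\rho\epsilon}2 .$$
Dividing by $\rho$ finishes the proof. ∎

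### A.3. Polynomial decoders and the lower bound

**Proof of Proposition 6.1.** We use a Lie algebra computation in the spirit of de Graaf et al. (2006). Let $\mathcal P_r$ be the space of polynomials in $z$ of degree at most $r$. The coordinates of $x$ span $\mathcal P_p$. Since $z$ has a density, almost surely no nonzero member of $\mathcal P_{2p}$ vanishes on all $\dim\mathcal P_{2p}$ samples. So the samples determine a basis of $\mathcal P_p$, its constant function, and all relations $\sum_if_ih_i=0$ with $f_i,h_i\in\mathcal P_p$.

Let $\mathfrak g$ be the space of linear maps $D:\mathcal P_p\to\mathcal P_p$ such that $D1=0$ and
$$\sum_i\big((Df_i)h_i+f_i\,Dh_i\big)=0\qquad\text{for every such relation.}$$
It is found by solving a linear system. It contains every affine vector field $(Bz+b)\cdot\nabla$.

Conversely, let $D\in\mathfrak g$. If $f,h,fh\in\mathcal P_p$, the relation $f\cdot h-1\cdot(fh)=0$ gives the Leibniz rule. So $D=\sum_i(Dz_i)\,\partial_i$ on $\mathcal P_p$. Since $D(z_i^p)=pz_i^{p-1}Dz_i$ has degree at most $p$, each $Dz_i$ is affine. Thus $\mathfrak g$ consists exactly of the affine vector fields.

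In the monomial basis these maps are block triangular, so $\operatorname{tr}(DD')$ depends only on their linear parts $B$ and $B'$. The operators $(Bz)\cdot\nabla$ and $(B^\top z)\cdot\nabla$ are adjoint for the inner product $\langle z^a,z^{a'}\rangle=a!\,1_{a=a'}$. Hence the trace is positive when $B'=B^\top\ne0$. The kernel of the form $\operatorname{tr}(DD')$ is therefore the space of constant vector fields.

Finally, $\mathcal P_1$ is the set of $f\in\mathcal P_p$ that every member of this kernel maps to a constant. Output a basis of a complement of the constants in $\mathcal P_1$. ∎

**Proof of Theorem 6.2.** Let $z$ be uniform on $\{\pm1\}^d$, and let $u$ be independent and uniform on $[q]$. For permutations $\pi=(\pi_1,\dots,\pi_q)$ of $[d]$, define $\sigma\in\{\pm1\}^d$ by $\sigma_{\pi_u(j)}=z_j$, and put $x=e_u\otimes\sigma$. Then $z_j=\sum_{a=1}^qx_{a,\pi_a(j)}$, so both assumptions hold. The law of $x$ does not depend on $\pi$. Choose $\pi$ uniformly at random.

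Under $do(z_j=\pm1)$, the law of $x$ has density at most two with respect to the base law. So the success probability is at most $2^m$ times its value when every query is answered from the base law. In that experiment the output is independent of $\pi$, and we may treat it as fixed.

For $i\in[d]^q$ let $h_i(x)=\sigma_{i_u}$. Then $\mathbb E|h_i-h_{i'}|$ is the fraction of positions in which $i$ and $i'$ differ. For each output $f$, choose $i(f)$ to minimize $\mathbb E|f-h_i|$. If $\mathbb E|f-z_j|\le1/4$, the triangle inequality shows that $i(f)$ and $(\pi_a(j))_{a\in[q]}$ agree in at least $q/2$ positions.

Success therefore yields an assignment $j\mapsto f_j$ and a set of at least $n/4$ pairs $(a,j)$ with $\pi_a(j)=i(f_j)_a$. There are at most $s^d$ assignments and $2^n$ sets of pairs. A uniform permutation takes $t$ prescribed values with probability at most $(d-t)!/d!\le(e/d)^t$. Hence
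$$\tfrac12\le2^m\,s^d\,2^n\,(e/d)^{n/4}.$$
Taking logarithms gives the claim. ∎
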